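# Exact Lazy Updates for Noisy Training of Sparse Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentially private SGD and Langevin sampling add Gaussian noise to every weight at every step, so they are dense even when the data are sparse. Known lazy updates can postpone the noise, or an elastic net penalty, but not both, because the two do not commute. This paper gives a lazy update that postpones both and is exact: the trained model has the same distribution as under dense updates. For elastic net, with any schedule of learning rates and noise levels, $T$ steps with $p$ active features each take expected time $\tilde O(pT+d)$ in dimension $d$, instead of $\Theta(dT)$. With a fixed learning rate and noise level, the method applies to every separable convex regularizer, given the moments of a single noisy step. No closed form is needed. The main tool is that noise makes the transition kernel of any number of delayed steps locally of polylogarithmic approximate rank.

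## 1 Introduction

On sparse data, a training step should cost time proportional to the number of nonzero features. Regularization threatens this goal because it moves every weight. Lazy updating restores it by leaving a weight alone until it is needed and then applying all its missed steps at once. Lipton and Elkan [15] showed how to do this for elastic net with a varying learning rate.

Private training [1] and Bayesian sampling [20, 22] move every weight for a second reason: they inject noise. Noise alone is easy to postpone, since a sum of Gaussians is Gaussian. Noise combined with an $\ell_1$ penalty is not. An idle weight then follows a nonlinear, time-varying Markov chain that repeatedly lands on zero and leaves it again.

The obvious shortcut fails. Suppose each step adds noise of variance $\sigma^2$ and soft-thresholds by $\theta$. Adding the noise of $n$ steps and then thresholding by $n\theta$ returns zero with probability tending to one. The true weight is nonzero with probability bounded below, whatever $n$ is. The shortcut therefore reveals how recently a feature was seen, which is what privacy should hide.

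This paper shows how to sample the missed steps exactly, in polylogarithmic expected time. There are two main results.

- **Every separable convex regularizer** has an exact noisy lazy update when the learning rate and noise level are fixed (Theorem 2).
- **Elastic net** has one for **every schedule** of learning rates and noise levels (Theorem 3). So does any sum of a ridge penalty and a piecewise linear convex penalty, including box constraints.

Since the distribution of the model is unchanged, every privacy or accuracy guarantee for the model returned by the dense algorithm carries over without loss.

The proof has three parts. First, the laws reached from nearby starting points lie close to a space of small dimension. Second, dynamic programming finds such spaces at all time scales and caches the transitions between them. Third, rare recomputation at higher precision turns the approximate caches into an exact sampler.

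## 2 Background and Definitions

### 2.1 Regularization

The regularizer is $R(w)=\sum_{j=1}^d r(w_j)$, where $r$ is closed, proper, convex and minimized at $0$. Its proximal map is
$$\operatorname{prox}_{\eta r}(y)=\arg\min_x\ \tfrac12(x-y)^2+\eta r(x).$$
This map is nondecreasing, is 1-Lipschitz, and fixes $0$. Elastic net is the case $r(x)=\lambda_1|x|+\frac{\lambda_2}{2}x^2$.

### 2.2 Noisy Forward Backward Splitting

Starting from $w_0=0$, the dense algorithm performs $T\ge2$ steps
$$w_t=\operatorname{prox}_{\eta_tR}\big(w_{t-1}-\eta_tg_t+\sigma_t\xi_t\big),\qquad \xi_t\sim N(0,I_d).\tag{1}$$
The positive numbers $\eta_t$ and $\sigma_t$ are known in advance.

The gradient $g_t$ is supported on an *active set* $A_t$, with $\sum_t|A_t|\le pT$ and $p\ge1$. The set $A_t$ may depend on the data, on independent randomness, and on weights read earlier. The gradient may also depend on the weights $w_{t-1,j}$ for $j\in A_t$. Thus mini-batches, clipping and nonconvex losses are all allowed. Running times exclude the cost of computing $A_t$ and $g_t$.

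Let $B$ be an upper bound on $\sum_t\eta_t\|g_t\|_\infty$, and put
$$Z=\frac{B+2T\sigma_{\max}}{\sigma_{\min}}.$$
This is the range of the weights measured in units of noise.

### 2.3 Cost Model and Notation

As is usual for exact sampling of continuous variables [6], we count operations on real numbers. Arithmetic, comparisons, elementary functions, the normal distribution function and its inverse, and uniform draws each cost one unit. So does the floor function, which is used only for indexing.

For a signed measure $\mu$, the norm $\|\mu\|$ is the total mass of $|\mu|$. Kernels act on the right, and $\|P\|=\sup_x\|\delta_xP\|$. We call $\delta_xP$ a *row* of $P$. The density of $N(0,v)$ is $\gamma_v$.

## 3 Lazy Updates with Noise

Let $\mathrm{Lazy}(x,a,b)$ return a fresh sample of a weight at time $b$, given that it equals $x$ at time $a$ and receives no gradient in between.

> **Algorithm 1: Noisy Lazy Updates**
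>
> 1. Set $w_j\leftarrow0$ and $\psi_j\leftarrow0$ for all $j$.
> 2. For $t=1,\dots,T$:
>    - Choose $A_t$. For $j\in A_t$, set $w_j\leftarrow\mathrm{Lazy}(w_j,\psi_j,t-1)$.
>    - Compute $g_t$. For $j\in A_t$, apply (1) to $w_j$ and set $\psi_j\leftarrow t$.
> 3. For every $j$, output $\mathrm{Lazy}(w_j,\psi_j,T)$.

**Lemma 1.** *The weights read by Algorithm 1, its gradients and its output have the same joint law as in the dense algorithm. Calls to Lazy with $|x|>Z\sigma_{\min}$ can be simulated step by step at total expected cost $O(d)$.*

*Proof.* In the dense algorithm, the variables $\xi_{s,j}$ with $s>\psi_j$ have not affected anything read so far. Given what has been read, they are therefore independent standard Gaussians. The next weights read have exactly the conditional law sampled by Lazy, and the first claim follows by induction.

For the second claim, $|w_{t,j}|\le B+\sigma_{\max}\sum_s|\xi_{s,j}|$. By Gaussian concentration, the sum exceeds $2T$ with probability at most $2e^{-T/2}$. Simulating one coordinate for the whole run costs $O(T)$. ∎

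It remains to implement Lazy for $|x|\le Z\sigma_{\min}$.

## 4 Prior Work

Lazy regularization is due to Carpenter [5], Langford, Li and Zhang [13], and Duchi and Singer [7]. Lipton and Elkan [15] treat elastic net, and Section 6.3 uses their partial products. Later work covers variance reduction [12], and reaches general separable regularizers by changing to dual averaging [21]. These methods do not inject noise.

Liu, Wang and Smola [16] and Lim et al. [14] postpone noise by adding variances. This relies on the idle update being linear. Other approaches change the private algorithm to preserve sparsity. Ghazi et al. [9] privately select the rows to update. Raff, Khanna and Lu [19] implement private Frank–Wolfe for the lasso, with a cost per iteration that includes a term of order $\sqrt d\log d$. The statistical benefit of sparse gradients is studied in [10].

Exact simulation of diffusions [4] samples a continuous-time process, whose law differs from that of (1). A walk with identically distributed increments reflected at one barrier can be sampled through its concave majorant [2]. We know of no earlier polylogarithmic-time sampler for the elastic net chain.

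Several tools are borrowed.

- Lemma 2(b) is privacy amplification by iteration [8].
- Repeating a constant-factor approximation to obtain exponential accuracy follows Bebendorf and Hackbusch [3].
- Nested interpolation comes from fast direct solvers [17].
- Refining a comparison until it is decided is the series method [6].
- The mixture in Section 6.3 is a variant of the multigamma coupler [18].

## 5 Exact Lazy Updating for Noisy Chains

This section studies any chain of the form
$$X_i=\varphi_i(X_{i-1}+s_i\xi_i),\qquad i=1,2,\dots,\tag{2}$$
where each $\varphi_i:\mathbb R\to\mathbb R$ is 1-Lipschitz and $1\le s_i^2\le2$. We want to jump between times in $[0,n]$, where $n\ge2$. Put $H=\lceil\log_2n\rceil$.

A *block* of level $k\le H$ is a set of steps $I=(a2^k,(a+1)2^k]$. Its transition kernel is $P_I$, its total noise variance is $V_I\in[2^k,2^{k+1}]$, and the next block of the same level is $I^+$.

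A *cell* of level $k$ is an interval $[jh_k,(j+1)h_k)$, where $h_k=2^{\lfloor k/2\rfloor}$. Each cell of level $k+1$ consists of one or two cells of level $k$.

The integer $L\ge c_0H^3$ is a precision parameter, where $c_0$ is a large absolute constant. Put $\rho_k=3\sqrt{2^kL}$.

### 5.1 Delayed Steps Have Locally Low Rank

**Lemma 2.** *Let $P$ be the kernel of finitely many steps of the form (2), with arbitrary variances summing to $V$.*

*(a) From any start, the endpoint is farther than $u$ from its mean with probability at most $2e^{-u^2/(2V)}$.*

*(b) $\|\delta_xP-\delta_{x'}P\|\le|x-x'|/\sqrt V$.*

*Proof.* The endpoint is $s_i$-Lipschitz in $\xi_i$, hence $\sqrt V$-Lipschitz in the noise vector. Gaussian concentration gives (a).

For (b), drive both chains with the same noise. Before applying $\varphi_i$, move the second chain toward the first by $|x-x'|s_i^2/V$, stopping if they meet. The maps never increase the gap, so the chains end together. Each move is a shift of the noise determined by the past. The shifted noise thus has relative entropy at most $|x-x'|^2/(2V)$ with respect to the standard noise. Pinsker's inequality gives (b). ∎

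In particular, a row of $P_I$ has mass at most $2^{-L}$ outside an interval of radius $\rho_k$. That interval meets $O(\sqrt L)$ cells of level $k$.

Part (b) alone would need about $2^L$ starting points to represent a cell to accuracy $2^{-L}$. The next lemma needs far fewer, and assumes no further smoothness of the maps.

**Lemma 3.** *There is $D=O(L^2)$ such that, for every block $I$ of level $k$ and cell $c$ of level $k+1$, all rows $\delta_xP_I$ with $x\in c$ lie within $2^{-L}$ of one linear space of dimension at most $D$.*

*Proof.* A Gaussian increment can be split into independent increments with identity maps between them. So we may write $P_I=P_1\cdots P_m$, where $m=L+1$ and each factor has variance $V_I/m$.

Let $\Pi$ round down to a grid of spacing $u=\frac12\sqrt{V_I/m}$, and put $E_j=P_j-\Pi P_j$. Lemma 2(b) gives $\|E_j\|\le\frac12$. Telescoping gives
$$P_I=\sum_{j=1}^m E_1\cdots E_{j-1}\,\Pi\,P_j\cdots P_m+E_1\cdots E_m .$$
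The last term has norm at most $2^{-L-1}$.

The measure $\delta_xE_1\cdots E_{j-1}\Pi$ is a signed sum of $2^{j-1}$ probability laws on the grid. Each is the law of the chain with rounding at some of the cuts. Under common noise, that chain stays within $h_{k+1}+mu=O(\sqrt{V_IL})$ of the unrounded chain started at the left end of $c$.

By Lemma 2(a), each of these laws has mass at most $2^{-2L-2}$ outside an interval of length $O(\sqrt{V_IL})$. This interval depends on $c$ and $j$ but not on $x$. Discarding all this mass costs at most $2^m2^{-2L-2}=2^{-L-1}$.

What remains is a combination of the measures $\delta_yP_j\cdots P_m$, with $O(L)$ grid points $y$ for each of the $m$ values of $j$. ∎

### 5.2 Dynamic Programming over Time Scales

We use two forms of interpolation.

**Polynomial interpolation.** Let $q=2L+1$, and enlarge $D$ so that $D\ge q$. Place $q$ Chebyshev points $z$ in each cell of level $k$, with Lagrange polynomials $\ell_z$. Define $\delta_x\Lambda_k=\sum_z\ell_z(x)\delta_z$, summing over the points in the cell of $x$. Then $\|\Lambda_k\|\le q$.

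The $q$th derivative of $\gamma_v$ has $L^1$ norm at most $\sqrt{q!}\,v^{-q/2}$ and supremum at most $\sqrt{q!}\,v^{-(q+1)/2}$, by the standard bounds on Hermite polynomials. Since $q!\ge4^L$, the interpolation remainder formula gives the following whenever $v\ge h_k^2$.

- **(I1)** $(\delta_x\Lambda_k)*\gamma_v$ is within $2^{-L}$ of $\delta_x*\gamma_v$, both in $L^1$ and uniformly.
- **(I2)** On a cell of level $k$, any translate of $\gamma_v$ is within $2^{-L}$ in $L^1$ of its interpolating polynomial.

**Row interpolation.** We use the following result of Gu and Eisenstat [11]. Given a matrix $A$ with $m$ rows, polynomially many operations find a submatrix $A'$ of at most $D$ rows and a matrix $G$ with entries in $[-2,2]$ such that
$$\|A-GA'\|_2\le\sqrt{1+4Dm}\;\varsigma_{D+1}(A).\tag{3}$$
Here $\varsigma_i$ denotes the $i$th largest singular value.

**The tables.** Put $\Gamma=(2D)^{H+1}$. Each block $I$ of level $k$ has at most $D$ *nodes* in each cell of level $k$. It also has a compression kernel $C_I$, and a transition matrix $M_I$ from its nodes to the nodes of $I^+$. We require three properties.

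- **(T1)** At level 0, $C_I=\Lambda_0$. If a block $J$ has halves $I$ and $I^+$, then $C_J=C_IG_J$, where $\|G_J\|\le2D$ and $G_J$ sends each node of $I$ to nodes of $J$ in the same cell of $J$'s level. In particular, $\|C_J\|\le\Gamma$.
- **(T2)** $\|C_IP_I-P_I\|\le\varepsilon_k$.
- **(T3)** For each node $z$, the row $\delta_zM_I$ is supported on $O(\sqrt L)$ cells, and $\|\delta_zM_I-\delta_zP_IC_{I^+}\|\le\varepsilon_k$.

Thus $C_I$ replaces a point by a signed combination of nodes that has nearly the same future. Properties (T2) and (T3) imply
$$\|C_IM_I-P_IC_{I^+}\|\le2\Gamma\varepsilon_k.\tag{4}$$

**Base case.** For $I=\{i\}$, the nodes are the Chebyshev points. The row $\delta_zM_I$ is $\delta_zP_I\Lambda_0$, restricted to the cells within $\rho_0$ of $\varphi_i(z)$.

**Recurrence.** For the blocks $J=I\cup I^+$ of level $k+1$, first perform step 1 for all of them, then step 2.

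1. For each cell $c$ of level $k+1$, let $A$ consist of the at most $2D$ rows of $M_I$ at nodes in $c$. Apply (3). The selected rows give the nodes of $J$ in $c$, and $G$ gives $G_J$ on $c$.
2. For each node $z$ of $J$, compute
$$\delta_z\,C_I\,M_I\,M_{I^+}\,G_{J^+}.\tag{5}$$
Keep the $O(\sqrt L)$ cells where this measure has the largest norm, as many as an interval of radius $\rho_{k+1}$ can meet. The result is $\delta_zM_J$.

Each cell or row takes time $\operatorname{poly}(L)$ given the rows it uses. A row of $C_I$ is evaluated through (T1), as a product of at most $H+1$ small matrices.

**Lemma 4.** *These tables satisfy (T1)–(T3) with $\varepsilon_k\le\Gamma^{O(k+1)}2^{-L}$.*

*Proof.* Property (T1) holds by construction. At level 0, (T2) follows from (I1), since a step begins with Gaussian noise. The restriction in the base case costs at most $\Gamma2^{-L}$, which gives (T3).

For the induction, write $\approx$ for equality up to norm $\Gamma^{O(1)}(\varepsilon_k+2^{-L})$. The choice of $L$ keeps $\varepsilon_k\le1$, so every factor below has norm $O(\Gamma)$.

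Apply $C_{I^+}$ to the space from Lemma 3. By (T3), every row of $A$ is within $\varepsilon_k+\Gamma2^{-L}$ of the resulting space. Hence
$$\varsigma_{D+1}(A)\le\sqrt{2D}\,(\varepsilon_k+\Gamma2^{-L}).$$
Since $A$ has $\operatorname{poly}(L)$ nonzero columns, (3) gives $G_JM_I\approx M_I$.

On the nodes of $I$ we have $M_IP_{I^+}\approx P_IC_{I^+}P_{I^+}\approx P_J$. Therefore
$$C_JP_J\approx C_IG_JM_IP_{I^+}\approx C_IM_IP_{I^+}\approx C_IP_J\approx P_J ,$$
which is (T2).

Applying (4) twice gives
$$C_IM_IM_{I^+}G_{J^+}\approx P_IP_{I^+}C_{I^{++}}G_{J^+}=P_JC_{J^+}.$$
By Lemma 2(a), a row of the right side has norm at most $\Gamma2^{-L}$ outside a set of cells of the permitted size. Keeping the largest cells of (5) discards no more than keeping that set would. This gives (T3), with $\varepsilon_{k+1}\le\Gamma^{O(1)}(\varepsilon_k+2^{-L})$. ∎

### 5.3 Exact Sampling from Approximate Tables

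The tables contain negative numbers, so their rows cannot be sampled directly. Instead we use them to compute the probabilities that the true chain visits given cells.

**Theorem 1.** *Let $L_0=c_0(H^3+\lceil\log_2N\rceil)$. Suppose that for every $L\ge L_0$, tables with the guarantees of Lemma 4 can be prepared in time $N\operatorname{poly}(L)$, after which each required row takes time $\operatorname{poly}(L)$. Then, after preparation in time $N\operatorname{polylog}(nN)$, one can sample $X_b$ given $X_a=x$ exactly, for any $0\le a<b\le n$, in expected time $\operatorname{polylog}(nN)$.*

*Proof.* **Choosing blocks.** Call a block of level $k$ inside $(a,b]$ admissible if at least $2^k-1$ steps of $(a,b]$ lie on each side of it. The maximal admissible blocks $I_1,\dots,I_m$ partition $(a,b]$, and the first and last have level 0.

A block of level $k-1$ adjacent to an admissible block of level $k$ is admissible. So consecutive levels in the partition differ by at most one. A maximal block of level $k$ lies within $4\cdot2^k$ of an endpoint, so $m=O(H)$.

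For consecutive blocks $I_j$ and $I_{j+1}$, define a matrix $M_j$ as follows.

- If the levels are equal, $M_j=M_{I_j}$.
- If the level rises, $M_j=M_{I_j}G_{I_{j+1}}$.
- If the level falls, $M_j=C_IM_IM_{I^+}$, where $I$ and $I^+$ are the halves of $I_j$.

In each case $\|M_j\|\le\Gamma^{O(1)}$. By (T1), (T2) and (4),
$$\|C_{I_j}M_j-P_{I_j}C_{I_{j+1}}\|\le\Gamma^{O(H)}2^{-L}.\tag{6}$$

**Approximating probabilities.** Let $c_j$ be the cell, at the level of $I_j$, that contains the chain at the start of $I_j$. These random cells do not depend on $L$. For a history $(c_2,\dots,c_j)$, define
$$\mu_1=\delta_x,\qquad \mu_j=(\mu_{j-1}P_{I_{j-1}})|_{c_j},$$
$$\nu_1=\delta_xC_{I_1},\qquad \nu_j=(\nu_{j-1}M_{j-1})|_{c_j}.$$
The probability of the history is $\mu_j(\mathbb R)$. The measure $\nu_j$ is computable in time $\operatorname{poly}(L)$.

Let $e_j$ be the sum of $\|\nu_j-\mu_jC_{I_j}\|$ over all histories. Compression commutes with restriction to a cell, and the masses of the $\mu_j$ sum to one. Hence (6) gives
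$$e_1=0,\qquad e_{j+1}\le\Gamma^{O(1)}e_j+\Gamma^{O(H)}2^{-L}.$$
Thus $e_j\le2^{-L+O(H^2\log L)}$.

Put $\Delta=2^{-L/2}$. By (T2), each row of $C_{I_j}$ has total mass within $\Gamma^{O(H)}2^{-L}$ of one. Using (I1) for the last block, we obtain
$$\sum_{\text{histories}}|\nu_j(\mathbb R)-\mu_j(\mathbb R)|\le\Delta,\qquad
\sup_y\big|\big((\nu_m-\mu_m)*\gamma_{s_b^2}\big)(y)\big|\le\Delta.\tag{7}$$

**An exact sampler.** Draw $c_2,\dots,c_m$ in order, by inversion. Let $Q(c)$ be the probability of the history so far together with the event $c_j\le c$. Draw a uniform $U$, and take the first cell $c$ with $Q(c)-UQ(\infty)>0$.

The last cell is some $[y_0,y_0+1)$. Given the history, $Y=X_{b-1}+s_b\xi_b$ is a mixture of Gaussians centered in that cell. Its density is therefore at most $3\gamma_4(y-y_0)$. Propose $Y\sim N(y_0,4)$ and a fresh uniform $U$ until
$$(\mu_m*\gamma_{s_b^2})(Y)-3U\gamma_4(Y-y_0)\,\mu_m(\mathbb R)>0 .$$
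This takes three trials on average. Return $\varphi_b(Y)$, which has exactly the required law.

**Deciding the signs.** By (7), the tables give each tested expression to within $2\Delta$. If the estimate exceeds $2\Delta$ in absolute value, its sign is correct. In an inversion step, the estimate is a step function of $c$ with $\operatorname{poly}(L)$ pieces, and we check all of them. If a sign is undecided, we keep the same random numbers and retry with tables of precision $2L$, then $4L$, and so on.

An undecided sign requires one of $\operatorname{poly}(L)$ true expressions to lie in $[-4\Delta,4\Delta]$. Given a history of probability $\pi$, this happens in an inversion step with probability at most $\operatorname{poly}(L)\Delta/\pi$. In a rejection trial, integrating over $|Y-y_0|\le L$ bounds the probability by $6L\Delta/\pi+2^{-L}$.

Now average over histories. At most $\operatorname{poly}(L)^m=2^{O(H\log L)}$ histories have $\nu_j\ne0$. By (7), the others have total probability at most $\Delta$. So each decision remains open at precision $L$ with probability at most $2^{-L/4}$.

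Starting at $L_0$, the expected cost of retries per decision is at most
$$\sum_{i\ge0}2^{-2^iL_0/4}\,N\operatorname{poly}(2^{i+1}L_0)=O(1).$$
All other work takes expected time $\operatorname{poly}(L_0)$. ∎

## 6 Lazy Updates for Noisy Forward Backward Splitting

There are infinitely many cells. To apply Theorem 1, we must show that few tables need to be stored.

### 6.1 Any Convex Regularizer with Fixed Learning Rate

**Theorem 2.** *Let $\eta_t=\eta$ and $\sigma_t=\sigma$. Suppose one can evaluate, at unit cost, the proximal map and the one-step moments $\mathbb E[X^i\mathbf 1\{X\in c\}]$, where $X=\operatorname{prox}_{\eta r}(z+\sigma\xi)$ and $c$ is an interval. Then Algorithm 1 can be run exactly in expected time*
$$(pT+d+Z)\operatorname{polylog}Z .$$

*Proof.* Scale so that $\sigma=1$. An idle weight follows (2) with a single map, and we take $n=T$. All blocks of a given level share the same tables. The moments give the base case.

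The map never increases absolute values. By induction on (5), a row of level $k$ starting at $z$ is therefore supported in $|y|\le|z|+R_k$, where
$$R_0=O(\sqrt L),\qquad R_{k+1}\le2R_k+2h_{k+1}.$$
So $R_k=O(2^k\sqrt L)$, and a query from $|x|\le Z$ uses only nodes of absolute value at most $Z+O(T\sqrt L)$.

Building level $k+1$ on an interval requires level $k$ on an interval that is longer by $O(2^k\sqrt L)$. Since $Z\ge2T$, each level needs only $O(Z\sqrt L)$ cells. Apply Theorem 1 with $N=Z$, and then Lemma 1. ∎

For private SGD with batch size $\beta$ and noise multiplier $\zeta$, clipping gives $Z\le2T+T\beta/\zeta$. When $\zeta$ is bounded below, $Z$ is thus at most linear in the number of examples processed. A schedule with $m$ constant stages is handled with one set of tables per stage, at most $m$ times the cost.

### 6.2 Maps with Slopes Zero and One

With a varying learning rate, blocks no longer share tables. We instead store tables only near the breakpoints of the maps.

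**Lemma 5.** *Suppose the maps in (2) are the identity except at listed times, and that $s_i$ changes only just after listed times. Suppose each listed map is continuous and piecewise affine with slopes in $\{0,1\}$. Let $N$ be the total number of their pieces. Then the hypothesis of Theorem 1 holds for all starting points.*

*Proof.* **Breakpoints.** Let $N_I$ count the pieces of the listed maps in $I$, and let $\varphi_I$ be the composition of the maps in $I$.

We construct a set $S_I$ of at most $N_I$ points. On each component of its complement, the composition of every initial segment of $I$ will be affine. For one step, take the breakpoints of its map. For $J=I\cup I^+$, take $S_I$ together with each point that is the unique preimage under $\varphi_I$ of a point of $S_{I^+}$. On each resulting component, $\varphi_I$ is either constant or a translation whose image avoids $S_{I^+}$, so the property is preserved.

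Merging sorted lists computes all $S_I$ and $\varphi_I$ in time $O(NH)$. Blocks with no listed map need no storage, and each $V_I$ comes from prefix sums.

**Clear cells.** Call a cell of level $k$ *clear* for $I$ if its distance from $S_I$ exceeds $\rho_k$. Only $O(N_I\sqrt L)$ cells are not clear.

Let $x$ lie in a clear cell, inside a component $\mathcal U$ of $\mathbb R\setminus S_I$. Let $W_i$ be the sum of the first $i$ noise increments of $I$. By the Gaussian maximal inequality, all $|W_i|\le\rho_k$ with probability at least $1-2^{-L}$.

On this event, the chain after $i$ steps equals the noiseless $i$-step image of $x+W_i$. This holds by induction, up to and including the first step at which the composition becomes constant on $\mathcal U$. There are thus two cases.

- **Free:** $\varphi_I(y)=y+\tau$ on $\mathcal U$. Then $\delta_xP_I$ is within $2^{1-L}$ of $N(x+\tau,V_I)$.
- **Flat:** $\varphi_I$ is constant on $\mathcal U$. Then $\delta_xP_I$ is within $2^{1-L}$ of a law depending only on $I$ and $\mathcal U$.

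On clear cells we use Chebyshev nodes and set $C_I=\Lambda_k$. Property (T2) follows from (I1) in the free case, and from $\sum_z\ell_z=1$ in the flat case.

Subcells of a cell clear for $J$ are clear for the first half of $J$. Also $\Lambda_k\Lambda_{k+1}=\Lambda_{k+1}$, because interpolation reproduces polynomials. So (T1) holds with $G_J=\Lambda_{k+1}$ on clear cells.

**Stored rows.** On cells that are not clear, use the construction of Section 5.2. For each flat component containing a clear cell, compute one row in the same way and reuse it for all clear cells of that component.

In the base case, integrate only over $|s_i\xi_i|\le\rho_0$, which adds error at most $\Gamma2^{-L}$. The integrals are of piecewise polynomials against a Gaussian, so they have closed forms. Each breakpoint enters $\operatorname{poly}(L)$ of them.

**Free rows.** These are computed when requested. For this purpose we need, for each block $I$ and cell $c$, the moments
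$$\int_c y^i\,\delta_yC_I\,dy,\qquad 0\le i<q .$$
They are explicit at level 0 and on clear cells. On any other cell, they equal the sum of the moments of its subcells multiplied by $G_I$, and we store them.

To compute a free row at $z$, take the $O(\sqrt L)$ cells within $\rho_k$ of $z+\tau$. On each, replace the density of $N(z+\tau,V_I)$ by its interpolating polynomial, and apply the moments for $I^+$. By (I2), the error in (T3) is $O(\Gamma\sqrt L\,2^{-L})$.

Each of these shortcuts adds error at most $\Gamma^{O(1)}2^{-L}$, so the induction in Lemma 4 is unchanged. A block costs $N_I\operatorname{poly}(L)$, and the $N_I$ sum to $N$ at each level. Stored items are located by binary search. ∎

### 6.3 Elastic Net with Varying Learning Rate

**Theorem 3.** *Let $r(x)=\frac{\lambda_2}{2}x^2+u(x)$, where $\lambda_2\ge0$ and $u$ is convex and piecewise linear. Let $\kappa\ge1$ bound the number of breakpoints of $u$, counting endpoints of its domain. For every schedule $(\eta_t,\sigma_t)$, Algorithm 1 can be run exactly in expected time*
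$$(pT+d+\kappa T)\operatorname{polylog}(\kappa Z).$$
*For elastic net, the expected time is $(pT+d)\operatorname{polylog}Z$.*

*Proof.* **Removing the ridge term.** The map $\operatorname{prox}_{\eta_tr}$ has at most $2\kappa$ breakpoints, and its slopes are $0$ and $(1+\eta_t\lambda_2)^{-1}$. Following [15], cache the partial products
$$\Phi_t=\prod_{s\le t}(1+\eta_s\lambda_2)^{-1},\qquad\Phi_0=1.$$
For an idle weight, $w_t/\Phi_t$ follows a chain with noise levels $\sigma_t/\Phi_{t-1}$ and maps $y\mapsto\operatorname{prox}_{\eta_tr}(\Phi_{t-1}y)/\Phi_t$. These maps have slopes $0$ and $1$.

Group the steps into *phases* by the value of $\lfloor\log_2(1/\Phi_{t-1})\rfloor$. Within a phase, the noise levels differ by a factor of at most $2\sigma_{\max}/\sigma_{\min}$. Rescale so that the smallest variance is $1$. Split each variance $v$ into $\lfloor v\rfloor$ equal parts, with identity maps between them.

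Each phase is now a chain as in Lemma 5, with $n\le Z^2$. By Theorem 1, all phases can be prepared in total time $\kappa T\operatorname{polylog}(\kappa Z)$. Any part of one phase can then be crossed in expected time $\operatorname{polylog}(\kappa Z)$.

**Skipping old phases.** Consider a call $\mathrm{Lazy}(x,a,b)$ with $a<b$ and $|x|\le Z\sigma_{\min}$. Find by binary search the largest $a'\in[a,b-1]$ such that
$$\Phi_{b-1}/\Phi_{a'}\le1/(T^2Z).$$
If there is none, the call meets $O(\log Z)$ phases, and we cross them one at a time. Otherwise, the steps after $a'$ meet $O(\log Z)$ phases. We show that the earlier steps rarely need to be simulated.

Work in the original units. Let $X$ be the weight at time $b-1$. Let $X^0$ be the value it would have under the same noise if it were reset to $0$ at time $a'$.

Let $\mathcal E$ be the event that $|\xi_t|>T$ for some $t\in(a,a']$. It is independent of $X^0$, and its probability is known and at most $2Te^{-T^2/2}$. First decide whether $\mathcal E$ occurs. Given either outcome, the noise variables can be drawn one by one, by inversion, in time $O(T)$. If $\mathcal E$ occurs, do this and simulate directly, at expected cost $O(1)$.

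If $\mathcal E$ does not occur, the weight at time $a'$ has absolute value at most $TZ\sigma_{\min}$. The later steps contract distances by the factor $\Phi_{b-1}/\Phi_{a'}$, so
$$|X-X^0|\le\alpha:=\sigma_{\min}/T .$$
Given the noise before step $b$, the density of $Y=X+\sigma_b\xi_b$ is therefore at least
$$f(y-X^0),\qquad\text{where } f(y)=\gamma_{\sigma_b^2}(|y|+\alpha).$$
The function $f$ has mass $1-\pi$, where $\pi=\Pr(|\sigma_b\xi_b|\le\alpha)\le1/T$. This number does not depend on $X$ or $X^0$, so we can choose between the following cases before sampling either.

- With probability $1-\pi$, sample $X^0$ by crossing $O(\log Z)$ phases. Add an independent draw from the density $f/(1-\pi)$, obtained by inversion.
- With probability $\pi$, simulate $X$ and $X^0$ directly, given that $\mathcal E$ does not occur. Draw $Y$ from the residual density $\big(\gamma_{\sigma_b^2}(y-X)-f(y-X^0)\big)/\pi$, by rejection from $N(X,\sigma_b^2)$.

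The mixture is exactly the conditional law of $Y$. The second case contributes $\pi\cdot O(T+1/\pi)=O(1)$ to the expected cost. Return $\operatorname{prox}_{\eta_br}(Y)$.

There are at most $pT+d$ calls, so Lemma 1 completes the proof. ∎

## 7 Discussion

Dense noise does not force dense computation. Private training and Langevin sampling with elastic net can be run, with no change to their output distribution, in time nearly linear in the number of nonzero features processed plus the size of the model. For general convex regularizers, the noise itself supplies the structure that closed forms supply in earlier lazy methods.

These are complexity results in a real-number model. The method has not been implemented, and its logarithmic factors are large. The privacy guarantees that carry over concern the released weights, not running times or memory accesses.

Theorem 2 restricts the schedule, while Theorem 3 restricts the regularizer. Whether both restrictions can be removed at once is left open. So is the case of adaptive methods such as private Adam, where the noise also changes each weight's learning rate.
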